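# Nearly Tight Oracle Complexity Bounds for Monotone Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many equations $F(x)+Dx=y$, with $D$ positive diagonal, must be solved to reduce the gap of a nonlinear complementarity problem by a factor $\epsilon$ from a centered starting point. The operator $F$ is only assumed continuous and monotone on all of $\mathbb R^n$. The potential reduction method solves $O(\sqrt n\log(1/\epsilon))$ such equations. We show that $O(n\log\log(n/\epsilon))$ also suffice, which gives global superlinear convergence without smoothness, nondegeneracy or strict complementarity. For large $n$ and $\epsilon\le 10^{-4}$, we also show that every algorithm, even a randomized one, needs $\Omega(\min\{n,\sqrt n\log(1/\epsilon)/\log n\})$ equations. This determines the complexity up to factors $\log n$ and $\log\log(1/\epsilon)$. The equations are solved exactly and nothing else is counted; the auxiliary work of our algorithm is not polynomial.

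**Key words:** Complementarity problem, monotone operator, interior-point method, oracle complexity, superlinear convergence.

**AMS(MOS) classification:** 90C33, 90C60

## 1 Introduction

Interior-point methods solve a complementarity problem through a sequence of equations without sign constraints. This paper asks how short that sequence can be for the general monotone nonlinear complementarity problem (NCP). Three kinds of earlier results bear on the question.

The first kind gives global linear rates. Potra and Ye [11] extended the potential reduction algorithm of Kojima, Mizuno and Yoshise [7] to arbitrary monotone operators. Each of their steps solves an equation $F(x)+Dx=y$, and $O(\sqrt n\log(1/\epsilon))$ steps reduce the gap by a factor $\epsilon$. Under a scaled Lipschitz condition, one Newton step per equation is enough.

The second kind gives local superlinear rates. The hybrid method of [11] identifies the positive components of a solution and then switches to Newton's method. It needs strict complementarity and invertible Jacobians, and the time of the switch depends on the problem. Later work, such as that of Ralph and Wright [12], weakens the nondegeneracy assumptions, but the rate remains local.

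The third kind gives lower bounds. Those of Todd and Ye [13], Deza, Nematollahi and Terlaky [4], and Allamigeon, Gaubert and Vandame [1] concern particular families of interior-point methods. They do not exclude a better use of the same equations. For special linear problems such improvements exist: the randomized method of Lee and Sidford [8] replaces $n$ by the rank of the constraint matrix, and Vladu [15] obtains the exponent $1/3$ for symmetric M-matrices.

We consider all algorithms that learn about $F$ by solving such equations exactly, where $F$ is continuous and monotone on $\mathbb R^n$ and a centered point is given. Up to logarithmic factors, there are two regimes. When $\log(1/\epsilon)\le\sqrt n$, the potential reduction method is optimal, even among randomized algorithms. Beyond that accuracy the complexity stays near $n$, growing at most like $\log\log(1/\epsilon)$. For example, $O(n^2)$ equations give accuracy $2^{-2^n}$ for every operator in the class, whereas the potential reduction bound is then exponential in $n$.

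Section 2 describes the model. In Section 3 we show that a single equation can remove a fixed fraction of any set of candidate solutions on a geometric grid, unless many of them nearly agree on a complementary partition. Section 4 derives the global superlinear rate. Section 5 proves the lower bound, and Section 6 combines the results.

Several ideas are borrowed. Chen, Li and Yannakakis [3] used Brouwer's theorem to find a query that eliminates many candidates, for fixed points of $\ell_\infty$ contractions. Our reweighting of the candidates resembles Tyler's estimator [14]. The lower bound uses a hidden chain in the tradition of Nemirovsky and Yudin [10], protected by terms that play the role of the wall function of Bubeck et al. [2].

For a vector $x$, the corresponding diagonal matrix is $X$, and $|x|$ is taken componentwise. We write $e$ for a vector of ones, $e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.

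## 2 The complementarity problem and its equations

The problem is to find $z=(x,s)$ such that

$$s=F(x),\qquad x\ge0,\qquad s\ge0,\qquad x^Ts=0. \tag{2.1}$$

Let $\mathcal M_n$ be the class of continuous maps $F:\mathbb R^n\to\mathbb R^n$ with

$$(x-x')^T(F(x)-F(x'))\ge0\quad\text{for all }x,x'\in\mathbb R^n,\qquad F(e)=e. \tag{2.2}$$

The last condition says that a point $(x^0,s^0)$ of the central path is known, and that $F$ has been replaced by $x\mapsto (S^0)^{-1}F(X^0x)$. The initial gap is then $n$. We call $x$ an *$\epsilon$-solution* if $x\ge0$, $F(x)\ge0$ and $x^TF(x)\le\epsilon n$.

A *query* consists of a positive diagonal matrix $D$ and a vector $y$. Its answer is the pair $(x,F(x))$ with

$$F(x)+Dx=y. \tag{2.3}$$

By Minty's theorem [9], if $F$ is continuous and monotone on $\mathbb R^n$, then (2.3) has exactly one solution, and it depends continuously on $y$. An algorithm has access to $F$ only through queries, and its cost is their number.

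Equation (2.10) of [11] is a query with $D=(X^k)^{-1}S^k$. Theorem 2.2 of [11] shows that the resulting iterates stay strictly feasible, and that each step lowers

$$(n+\sqrt n)\log(x^Ts)-\sum_i\log(x_is_i)$$

by an absolute constant. Starting from $(e,e)$, this gives the following bound.

**Theorem 2.1 (Potra and Ye)** *For $F\in\mathcal M_n$ and $0<\epsilon\le1/2$, an $\epsilon$-solution can be found with $O(\sqrt n\log(1/\epsilon))$ queries.*

For $z=(x,s)$ and $z'=(x',s')$, put $[z,z']=x^Ts'+s^Tx'$. If $s=F(x)$ and $z^*$ solves (2.1), monotonicity gives

$$[z,z^*]\le x^Ts. \tag{2.4}$$

In particular, every solution satisfies $\|z^*\|_1\le n$ when $F\in\mathcal M_n$.

## 3 A balanced cutting algorithm for complementary partitions

For $B\subset\{1,\dots,n\}$ and $z=(x,s)\ge0$, define

$$\Delta_B(z)=\sum_{i\in B}s_i+\sum_{i\notin B}x_i .$$

Thus $\Delta_B(z)=0$ means that $x$ is supported on $B$ and $s$ on its complement. We will construct a short list of sets, one of which makes $\Delta_B(z^*)$ small.

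Fix $0<\delta\le1/16$ and put

$$\gamma_0=\frac{\delta^2}{4n},\qquad \delta_0=\frac{\gamma_0}{216n^2}. \tag{3.1}$$

Let $J$ be the least integer with $\delta_0(9/8)^J\ge n$, so that $J=O(\log(n/\delta))$. Let $\mathcal C_0$ consist of all $c=(u,v)\in\mathbb R^{2n}$ with components in $\{\delta_0(9/8)^j:0\le j\le J\}$. Every such *candidate* satisfies $c\ge\delta_0e$ and $\|c\|_1\le3n^2$.

In the next three lemmas, $\mathcal C$ is any nonempty subset of $\mathcal C_0$. The symbols $\mathrm E$ and $\mathrm P$ refer to a uniformly chosen $c\in\mathcal C$.

**Lemma 3.1** *There are $\gamma\ge\gamma_0$ and $\bar z=(\bar x,\bar s)>0$ such that the weights $\omega=\gamma/(\gamma+[\bar z,c])$ satisfy*

$$\bar z=\mathrm E(\omega c),\qquad \mathrm E\,\omega\ge\tfrac12, \tag{3.2}$$

*with $\mathrm E\,\omega=1/2$ if $\gamma>\gamma_0$. Moreover,*

$$2\bar x^T\bar s=\gamma(1-\mathrm E\,\omega). \tag{3.3}$$

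**Proof.** Choose $\gamma_1>\gamma_0$ exceeding $[\mathrm Ec,c]$ for all $c\in\mathcal C$. On the box $0\le\bar z\le\mathrm Ec$, $\gamma_0\le\gamma\le\gamma_1$, consider

$$(\bar z,\gamma)\mapsto\Big(\mathrm E(\omega c),\ \Pi\big(\gamma+\tfrac12-\mathrm E\,\omega\big)\Big),$$

where $\Pi$ is the projection onto the interval from $\gamma_0$ to $\gamma_1$. This map is continuous and sends the box into itself, so it has a fixed point by Brouwer's theorem.

At $\gamma=\gamma_1$ all weights exceed $1/2$, so the fixed point has $\gamma<\gamma_1$. This gives (3.2) and the case of equality. Also $\bar z>0$, since the weights and the candidates are positive. Averaging the identity $\omega[\bar z,c]=\gamma(1-\omega)$ gives (3.3). □

**Lemma 3.2** *If $\mathrm E\,\omega>1/2$ and $B=\{i:\bar x_i\ge\bar s_i\}$, then $\mathrm P(\Delta_B(c)\le\delta)\ge1/4$.*

**Proof.** Here $\gamma=\gamma_0$. By (3.1)–(3.3),

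$$\mathrm E(\omega\Delta_B(c))=\sum_i\min(\bar x_i,\bar s_i)\le\sqrt{n\,\bar x^T\bar s}\le\frac{\sqrt{n\gamma_0}}2=\frac\delta4 .$$

The candidates with $\Delta_B(c)>\delta$ therefore contribute at most $1/4$ to $\mathrm E\,\omega$. The others contribute at least $1/4$, and $\omega\le1$. □

The next lemma is the key step. The fraction removed does not depend on the dimension.

**Lemma 3.3** *Suppose that $\mathrm E\,\omega=1/2$. If $z=(x,s)$ is any pair with $s+\bar X^{-1}\bar Sx=2\bar s$, then at least $1/100$ of the candidates in $\mathcal C$ satisfy*

$$[z,c]-\big[\,|z|,\ \tfrac18c+\delta_0e\,\big]>x^Ts. \tag{3.4}$$

**Proof.** We can write $x=\bar X(e+w)$ and $s=\bar S(e-w)$ for some $w\in\mathbb R^n$. Put

$$p_i=\bar x_i\bar s_i/\gamma,\qquad W=\Big(\sum_ip_iw_i^2\Big)^{1/2}.$$

By (3.3), $\sum_ip_i=1/4$. Since $|1+w_i|+|1-w_i|\le2(1+w_i^2)$, we have

$$\frac{[z,\bar z]}\gamma=\frac12,\qquad \frac{x^Ts}\gamma=\frac14-W^2,\qquad \frac{[\,|z|,\bar z\,]}\gamma\le\frac12+2W^2. \tag{3.5}$$

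Let $q_i=\delta_0(\bar x_i+\bar s_i)/\gamma$. From $\bar z\ge\delta_0e/2$ we get $q_i\le4p_i$. From $\|\bar z\|_1\le3n^2$ and (3.1) we get $\sum_iq_i\le1/72$. Using $|w_i|\le8+w_i^2/32$, we obtain

$$\frac{\delta_0\|z\|_1}\gamma\le\sum_iq_i(1+|w_i|)\le\frac{1+W^2}8. \tag{3.6}$$

Define

$$Y=\frac\omega\gamma\Big([z,c]-\big[\,|z|,\ \tfrac18c+\delta_0e\,\big]-x^Ts\Big).$$

Inequality (3.4) holds exactly when $Y>0$. By (3.2), (3.5) and (3.6),

$$\mathrm EY\ge\frac12-\frac18\Big(\frac12+2W^2\Big)-\frac{1+W^2}{16}-\frac12\Big(\frac14-W^2\Big)\ge\frac3{16}(1+W^2). \tag{3.7}$$

To bound $Y$ from above, put $h_i=\omega(\bar s_iu_i+\bar x_iv_i)/\gamma$. Then $h_i\ge0$, $\sum_ih_i=1-\omega\le1$ and $\mathrm Eh_i=2p_i$. Hence

$$Y\le1+\sum_ih_i|w_i|+W^2,\qquad \mathrm E\Big(\sum_ih_i|w_i|\Big)^2\le\mathrm E\sum_ih_iw_i^2=2W^2 .$$

For $Y_+=\max(Y,0)$ it follows that

$$(\mathrm EY_+^2)^{1/2}\le1+\sqrt2\,W+W^2\le1.71\,(1+W^2). \tag{3.8}$$

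By the Cauchy–Schwarz inequality, $\mathrm P(Y>0)\ge(\mathrm EY)^2/\mathrm EY_+^2$. By (3.7) and (3.8), this exceeds $1/100$. □

**Algorithm 3.4**

*Initialization.*

**A1** Set $\mathcal C=\mathcal C_0$, and let the list $\mathcal B$ be empty.

*Iteration.* While $\mathcal C$ is nonempty,

**A2** find $\bar z,\gamma$ as in Lemma 3.1, and carry out whichever of the next two steps applies;

**A3** if $\mathrm E\,\omega>1/2$, add $B=\{i:\bar x_i\ge\bar s_i\}$ to $\mathcal B$ and delete all $c$ with $\Delta_B(c)\le\delta$;

**A4** if $\mathrm E\,\omega=1/2$, solve $F(x)+\bar X^{-1}\bar Sx=2\bar s$, set $z=(x,F(x))$, and delete all $c$ satisfying (3.4).

**Theorem 3.5** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. Algorithm 3.4 stops after $O(n\log\log(n/\delta))$ iterations. For every solution $z^*$ of (2.1) with $\|z^*\|_\infty\le n$, the final list contains a set $B$ with $\Delta_B(z^*)\le\delta$.*

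**Proof.** There are $(J+1)^{2n}$ candidates at the start. By Lemmas 3.2 and 3.3, each iteration deletes at least $1/100$ of those remaining. The number of iterations is therefore at most $200n\log(J+1)+1$.

Round the components of $z^*$ upward to the grid. The resulting candidate $c^*$ satisfies

$$0\le c^*-z^*\le\tfrac18c^*+\delta_0e .$$

By (2.4), it never satisfies (3.4). It must therefore be deleted in step A3, and at that step $\Delta_B(z^*)\le\Delta_B(c^*)\le\delta$. □

**Corollary 3.6** *Let $F\in\mathcal M_n$, and let $z^*=(x^*,s^*)$ be a solution whose positive components all exceed $\delta$. With $O(n\log\log(n/\delta))$ queries one obtains a list of $O(n\log\log(n/\delta))$ sets, one of which satisfies $\Delta_B(z^*)=0$. If $z^*$ is strictly complementary, that set is the support of $x^*$.*

Theorem 4.2 of [11] identifies this support after a number of steps that grows like $\log(1/\delta)$. The corollary has a doubly logarithmic dependence, at the price of returning a list.

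## 4 Global superlinear convergence

The reduced equations associated with a set $B$ may have no solution, or many. We avoid this by applying Theorem 3.5 to a regularized operator.

**Theorem 4.1** *For $F\in\mathcal M_n$ and $0<\epsilon\le1/16$, a strictly feasible $\epsilon$-solution can be found deterministically with $O(n\log\log(n/\epsilon))$ queries.*

**Proof.** Put

$$\theta=\frac\epsilon4,\qquad \nu=\frac\theta{8n},\qquad \delta=\frac{\nu\theta}{16n}.$$

To each point $z=(x,s)$ of the graph of $F$, associate $\tilde z=(\tilde x,\tilde s)$ with

$$\tilde x=x+\nu s-\theta e,\qquad \tilde s=s+\nu x-\theta e. \tag{4.1}$$

By Minty's theorem, these points form the graph of a continuous map $\tilde F:\mathbb R^n\to\mathbb R^n$. For two points of the graph,

$$(\tilde x-\tilde x')^T(\tilde s-\tilde s')=(1+\nu^2)(x-x')^T(s-s')+\nu\|z-z'\|^2\ge\frac\nu4\|\tilde z-\tilde z'\|^2. \tag{4.2}$$

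Thus $\tilde F$ is continuous and strongly monotone, so its complementarity problem has a solution $\tilde z^*$ [5, Theorem 2.3.3]. The point $(e,e)$ is mapped to $(1+\nu-\theta)(e,e)$. Inequality (2.4) for $\tilde F$ then gives $\|\tilde z^*\|_1\le n$.

The query $\tilde s+D\tilde x=y$ is equivalent to

$$(I+\nu D)s+(D+\nu I)x=y+\theta(I+D)e,$$

which is a query to $F$ after scaling the rows. We may therefore run Algorithm 3.4 on $\tilde F$. For each $B$ in the resulting list, we solve

$$\tilde s_i=0\quad(i\in B),\qquad \tilde x_i=0\quad(i\notin B). \tag{4.3}$$

This too is one query to $F$, with diagonal entries $\nu$ and $1/\nu$. The total number of queries is $O(n\log\log(n/\epsilon))$. We claim that one of the answers is a strictly feasible $\epsilon$-solution, which can be recognized by inspection.

Take $B$ in the list with $\Delta_B(\tilde z^*)\le\delta$, and let $\tilde z$ solve (4.3). Then

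$$\frac\nu4\|\tilde z-\tilde z^*\|^2\le(\tilde x-\tilde x^*)^T(\tilde s-\tilde s^*)\le\delta\,\|\tilde z-\tilde z^*\|,$$

so $\|\tilde z-\tilde z^*\|\le\theta/(4n)$. Hence $\|\tilde z\|_1\le2n$, and every component of $\tilde z+\theta e$ lies between $3\theta/4$ and $2n$. Inverting (4.1), we find

$$(1-\nu^2)x=(\tilde x+\theta e)-\nu(\tilde s+\theta e)\ge\frac\theta2\,e,$$

and similarly for $s$. Thus $x>0$ and $s>0$.

Now (4.1) gives $x\le\tilde x+\theta e$ and $s\le\tilde s+\theta e$. Since $\tilde x^T\tilde s=0$,

$$x^Ts\le\theta\|\tilde z\|_1+n\theta^2\le3n\theta\le\epsilon n.\qquad\square$$

**Corollary 4.2** *There are absolute constants $c,C>0$ and a deterministic algorithm with the following property. For $n\ge16$, $F\in\mathcal M_n$ and every $k\ge Cn\log\log n$, after $k$ queries it holds a strictly feasible point $x^k$ with*

$$(x^k)^TF(x^k)\le n\exp\big(-\exp(ck/n)\big). \tag{4.4}$$

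**Proof.** Let $j_0$ be the least positive integer with $2^{j_0}\ge\log\log n$. Apply Theorem 4.1 successively with $\epsilon_j=\exp(-\exp(2^j))$, for $j=j_0,j_0+1,\dots$.

Since $\log\log(n/\epsilon_j)\le2^{j+1}$, all stages through $j$ cost at most $C_1n2^j$ queries, for an absolute constant $C_1$. If $k\ge C_1n2^{j_0}$, the last completed stage therefore has $2^j\ge k/(2C_1n)$. □

The gaps thus converge with R-order at least $1+c/n$. Both the order and the time at which (4.4) starts to hold are independent of the operator.

## 5 A lower bound for randomized algorithms

In this section the algorithm has a stronger oracle. An *extended query* is an equation

$$D_1x+D_2F(x)=y, \tag{5.1}$$

where $D_1,D_2$ are nonnegative diagonal matrices and $D_1+D_2$ is nonsingular. This includes (2.3), evaluations of $F$, and the reduced equations for any partition. The answer consists of $x$ and the germ of $F$ at $x$, so it also contains all derivatives that exist there. For the operators below, (5.1) always has exactly one solution.

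Let $0<\epsilon\le10^{-4}$ and put

$$\rho=\frac{\sqrt n}{1000\log n},\qquad m=\Big\lfloor\min\Big\{\frac n2,\ \frac\rho4\log\frac1\epsilon\Big\}\Big\rfloor. \tag{5.2}$$

Assume that $n$ is large enough for $\rho\ge100$. Then $m\ge200$.

**Theorem 5.1** *For every randomized algorithm making at most $m/4-1$ extended queries, there is an $F\in\mathcal M_n$ on which it returns an $\epsilon$-solution with probability at most $1/10$. The operator can be taken strongly monotone with modulus $n^{-1/2}$ and Lipschitz with constant $n^{1/2}$.*

We use the coordinates $\eta=x+s$ and $\xi=x-s$. In them, nonnegativity means $\eta\ge|\xi|$, and

$$4x^Ts=\|\eta\|^2-\|\xi\|^2.$$

Put $\kappa=1-1/(4\rho)$, and let $N:\mathbb R^n\to\mathbb R^n$ be Lipschitz with constant $\sqrt\kappa$. By the contraction principle, $\eta\mapsto(\eta+N(\eta))/2$ is a homeomorphism of $\mathbb R^n$. The relation $\xi=N(\eta)$ therefore defines a map $s=F(x)$, and

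$$(x-x')^T(s-s')\ge\frac{\|\eta-\eta'\|^2}{16\rho}\ge\frac{\max\{\|x-x'\|^2,\|s-s'\|^2\}}{16\rho}.$$

Since $16\rho\le\sqrt n$, this map has the constants stated in the theorem. It belongs to $\mathcal M_n$ if $N(2e)=0$. After scaling its rows and renaming its right side, an extended query becomes

$$\eta=y+\Lambda N(\eta),\qquad \Lambda\text{ diagonal},\quad|\Lambda_{ii}|\le1. \tag{5.3}$$

This equation has a unique solution, and the germ of $N$ there determines the answer.

We now construct a random $N$. Choose distinct indices $i_1,\dots,i_{m+1}$ uniformly, and independent uniform signs $\sigma_1,\dots,\sigma_{m+1}$. Call $(i_j,\sigma_j)$ the $j$th *link*. Let $\mathcal F_t$ be generated by the first $t$ links, and put $I_t=\{i_1,\dots,i_t\}$. Define positive numbers $a_j$, and for $0\le t\le m$ vectors $\eta^t,\xi^t$, by

$$a_j^2=\frac n8\Big(1-\frac1\rho\Big)^{j-1},\qquad \eta^t=\sum_{j\le t}a_je_{i_j},\qquad \xi^t=\sum_{j\le t+1}\sigma_ja_je_{i_j}. \tag{5.4}$$

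The pair $(\eta^t,\xi^t)$ violates nonnegativity only at the index $i_{t+1}$.

To hide later links from queries with many large components, we use a family of metrics. For real $r$, let

$$\psi_j(r)=\min\{\max\{r,0\},a_j\},\qquad \varphi_j(r)=\max\{\psi_j(r)-a_j/n,\,0\}.$$

The function $\varphi_j$ has slope one between $a_j/n$ and $a_j$, and is constant on either side. A real number belongs to at most $1+2\rho\log n\le3\rho\log n$ of these intervals. With $\tau=1/(12\rho\log n)$, it follows that

$$\tau\sum_j\big(\varphi_j(r)-\varphi_j(r')\big)^2\le\tfrac14(r-r')^2. \tag{5.5}$$

Define

$$d_t(\eta,\eta')^2=\kappa\sum_{i\in I_t}(\eta_i-\eta_i')^2+\sum_{i\notin I_t}\Big(\tfrac18(\eta_i-\eta_i')^2+\tau\sum_{j\le t}\big(\varphi_j(\eta_i)-\varphi_j(\eta_i')\big)^2\Big).$$

By (5.5), each term of the second sum is at most $\frac38(\eta_i-\eta_i')^2$, while $\kappa\ge7/8$. Hence $d_t$ is nondecreasing in $t$, and $d_t(\eta,\eta')\le\sqrt\kappa\,\|\eta-\eta'\|$. Each $d_t$ is a Euclidean distance after an injective change of variables into a larger space. Finally, put

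$$g_t(\eta,\xi)=d_t(\eta,\eta^t)^2-\|\xi-\xi^t\|^2,\qquad K_t=\Big\{\sum_{j\le t+1}\lambda_j\sigma_ja_je_{i_j}:0\le\lambda_j\le1\Big\}.$$

**Lemma 5.2** *Let $N_{-1}=0$. There are maps $N_t:\mathbb R^n\to K_t$, $0\le t\le m$, depending only on the first $t+1$ links, such that*

*(i) $\|N_t(\eta)-N_t(\eta')\|\le d_t(\eta,\eta')$ and $N_t(\eta^t)=\xi^t$;*

*(ii) $N_t(\eta)=N_{t-1}(\eta)$ whenever $g_t(\eta,N_{t-1}(\eta))\ge0$;*

*(iii) $N_t(2e)=0$.*

**Proof.** Restrict $N_{t-1}$ to the set described in (ii), and adjoin the pair $(\eta^t,\xi^t)$. The result is nonexpansive with respect to $d_t$ and has values in $K_t$. Kirszbraun's theorem [6] states that a nonexpansive map from a subset of one Euclidean space into another extends to a nonexpansive map on the whole space. Take such an extension and compose it with the projection onto the box $K_t$. Fixing one choice for each sequence of $t+1$ links gives (i) and (ii).

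We have $\sum_ja_j\le2\rho a_1$, $\sum_ja_j^2\le\rho a_1^2$ and $t\le n/2$. Hence

$$g_t(2e,0)\ge\frac{n-t}2+\kappa\sum_{j\le t}(a_j-2)^2-\sum_{j\le t+1}a_j^2\ge\frac n4-8\rho a_1-\frac54a_1^2>0.$$

Property (iii) follows from (ii) by induction. □

The hard operator is the one defined by $N=N_m$. We next give a condition under which an answer computed from $N_t$ is already correct for $N$.

Fix $t<m$ and an $\mathcal F_t$-measurable query $(\Lambda,y)$. For $t<j\le m$, put

$$Y_j=3a_j\psi_j(y_{i_j}),\qquad b_j=\frac{a_j^2}{2\rho}+\frac\tau2\sum_{i\notin I_{j-1}}\psi_j(y_i)^2. \tag{5.6}$$

The numbers $b_j$ are positive, nonincreasing in $j$, and $\mathcal F_{j-1}$-measurable. Divide these values of $j$ into blocks

$$J_r=\{j\le m:\ 2^r\le j-t<2^{r+1}\},\qquad r=0,1,\dots$$

A nonempty block is *bad* if

$$\sum_{j\in J_r}Y_j>2^{r-1}b_{t+2^r}. \tag{5.7}$$

The query has a *bad sign* if $\sigma_{t+1}\Lambda_{ii}>0$ for $i=i_{t+1}$.

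**Lemma 5.3** *Suppose that the query has neither a bad sign nor a bad block. Let $\eta=y+\Lambda N_t(\eta)$ and $\xi=N_t(\eta)$. Then $N=N_t$ in a neighborhood of $\eta$, and the corresponding $x$ is not an $\epsilon$-solution.*

**Proof.** Since $\xi\in K_t$, we have $\xi_i=0$ and $\eta_i=y_i$ for $i\notin I_{t+1}$. Since the sign is not bad, $\eta_i\le y_i$ for $i=i_{t+1}$.

Write $g_j=g_j(\eta,\xi)$. Lemma 5.2(i) gives $g_t\ge0$. For $j>t$, let $\zeta=\eta_{i_j}$. In passing from $g_{j-1}$ to $g_j$, there are three changes:

- the term of index $i_j$ goes from at most $\frac38\zeta^2$ to $\kappa(\zeta-a_j)^2$;
- each index $i\notin I_j$ gains $\tau\varphi_j(y_i)^2$;
- the squared distance from $\xi$ grows by $a_{j+1}^2$.

Therefore

$$g_j-g_{j-1}\ge\kappa a_j^2-a_{j+1}^2-\Big(2\kappa a_j\zeta-\frac{\zeta^2}2\Big)+\tau\sum_{i\notin I_j}\varphi_j(y_i)^2 .$$

We have $\kappa a_j^2-a_{j+1}^2=3a_j^2/(4\rho)$. Considering the cases $\zeta\le0$, $0<\zeta\le a_j$ and $\zeta>a_j$ gives

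$$2\kappa a_j\zeta-\zeta^2/2\le2a_j\psi_j(\zeta)\le2a_j\psi_j(y_{i_j}).$$

Also $\varphi_j^2\ge\psi_j^2/2-a_j^2/n^2$ and $\tau\psi_j^2/2\le a_j\psi_j$. Together these yield

$$g_j-g_{j-1}\ge b_j-Y_j+\Big(\frac1{4\rho}-\frac\tau n\Big)a_j^2>b_j-Y_j. \tag{5.8}$$

If $j\in J_r$, the absence of bad blocks and the monotonicity of the $b_l$ give

$$\sum_{l=t+1}^jY_l\le\sum_{q=0}^r2^{q-1}b_{t+2^q}\le\sum_{l=t+1}^{t+2^r}b_l\le\sum_{l=t+1}^jb_l .$$

By (5.8), $g_j>0$ for all $t<j\le m$. By continuity, $g_j(\eta',N_t(\eta'))>0$ for these $j$ and all $\eta'$ near $\eta$. Repeated use of Lemma 5.2(ii) proves the first assertion.

Suppose now that $\eta\ge|\xi|$. From $g_m>0$ we get $\|\eta-\eta^m\|\ge\|\xi-\xi^m\|$. Since $\xi_{i_{m+1}}=0$, expanding the squares gives

$$4x^Ts\ge a_{m+1}^2+2\sum_{j\le m}a_j(\eta_{i_j}-\sigma_j\xi_{i_j})\ge a_{m+1}^2 .$$

By (5.2) and (5.4),

$$x^Ts\ge\frac n{32}\exp(-2m/\rho)\ge\frac{n\sqrt\epsilon}{32}>\epsilon n.\qquad\square$$

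**Lemma 5.4** *Given $\mathcal F_t$, the sign is bad with probability at most $1/2$. Moreover, the sum $\ell_t$ of $2^{r+1}$ over the bad blocks $J_r$ satisfies $\mathrm E\,\ell_t\le1/100$.*

**Proof.** The first assertion holds because $\sigma_{t+1}$ is independent of $i_{t+1}$ and $\mathcal F_t$.

Given $\mathcal F_{j-1}$, the index $i_j$ is uniform on at least $n/2$ indices. By the inequality of the arithmetic and geometric means,

$$\mathrm E(Y_j^2\mid\mathcal F_{j-1})\le\frac{18a_j^2}n\sum_{i\notin I_{j-1}}\psi_j(y_i)^2\le\beta^2b_j^2,\qquad \beta^2=\frac{18\rho}{\tau n}=\frac{216\rho^2\log n}n .$$

In particular, $\beta\le1/4$.

Condition on the links preceding $J_r$. They determine $b=b_{t+2^r}$, and $b_j\le b$ throughout the block. The conditional means of the $Y_j$, $j\in J_r$, sum to at most $2^rb/4$. The corresponding martingale differences have total variance at most $2^r\beta^2b^2$. By Chebyshev's inequality, (5.7) has probability at most $16\beta^2/2^r$.

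There are at most $\log_2n$ nonempty blocks, so

$$\mathrm E\,\ell_t\le32\beta^2\log_2n\le\frac{10^4\rho^2\log^2n}n=\frac1{100}.\qquad\square$$

**Proof of Theorem 5.1.** Fix the random choices of the algorithm. Append a query that evaluates $F$ at its output, and let it repeat that query thereafter. The output then appears among its first $\lfloor m/4\rfloor$ answers.

We build a provisional transcript, initially empty, while revealing the links one at a time. For $t=0,\dots,m-1$, do the following.

1. Take the algorithm's next query after the current transcript. Answer it from $N_t$, and append the entry with the label $t$.
2. Say that an entry *fails* at this step if it is the new entry and its sign is bad, or if it has a bad block whose last element is $t+1$. If some entry of the transcript fails, delete the earliest such entry and all entries after it.

By induction, the transcript at the start of step $t$ is $\mathcal F_t$-measurable. Lemma 5.4 therefore applies to the query with label $t$. Its blocks and the quantity $\ell_t$ are defined whether or not the entry is later deleted.

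A bad sign accounts for one deletion. A bad block $J_r$ accounts for fewer than $2^{r+1}$, because it is detected within that many steps of its entry. The total number of deletions is thus at most $Z+\sum_t\ell_t$, where $Z$ counts the bad signs. The Azuma–Hoeffding inequality and Markov's inequality give

$$\mathrm P(Z\ge5m/8)\le\exp(-m/32)<0.01,\qquad \mathrm P\Big(\sum_t\ell_t\ge m/8\Big)\le0.08 .$$

With probability at least $0.9$, more than $m/4$ entries survive.

Only terminal segments are ever deleted. Each surviving query is therefore the algorithm's response to the surviving entries before it. Every block has ended by the last step, so Lemma 5.3 applies to every surviving entry. Consequently, the final transcript is an initial part of the true run on $N$, and none of its answers is an $\epsilon$-solution.

The algorithm thus fails with probability at least $0.9$ over the links. Averaging over its own random choices, we find a fixed sequence of links on which it fails with at least that probability. □

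## 6 The complexity of the monotone complementarity problem

Let $Q(n,\epsilon)$ be the least number of queries with which a deterministic algorithm finds an $\epsilon$-solution for every $F\in\mathcal M_n$. Let $R(n,\epsilon)$ be the corresponding number for randomized algorithms that succeed with probability at least $1/2$ on every $F\in\mathcal M_n$.

**Theorem 6.1** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$, $0<\epsilon\le10^{-4}$ and $L=\log(1/\epsilon)$,*

$$c\min\Big\{\frac{\sqrt n\,L}{\log n},\ n\Big\}\ \le\ R(n,\epsilon)\ \le\ Q(n,\epsilon)\ \le\ C\min\{\sqrt n\,L,\ n\log L\}. \tag{6.1}$$

**Proof.** The lower bound is Theorem 5.1. Theorem 2.1 gives $Q=O(\sqrt nL)$, which proves the upper bound when $L\le\log n$. For $L\ge\log n$ we have $\log\log(n/\epsilon)\le\log(2L)$, so Theorem 4.1 also gives $Q=O(n\log L)$. □

For $L\le\sqrt n$, randomization and derivatives can improve the potential reduction method by at most a factor $O(\log n)$. For $L\ge\sqrt n\log n$, the complexity lies between $cn$ and $Cn\log L$. The factor $n$ in Theorem 4.1 is therefore necessary.

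Three questions remain open. First, we have not closed the logarithmic gaps in (6.1), and we do not know whether a bound polynomial in $n$ and independent of $\epsilon$ exists. Second, Algorithm 3.4 stores exponentially many candidates and computes a Brouwer fixed point. We have no polynomial implementation of these steps. Third, the operators of Section 5 are nonlinear, and we have not shown that they are smooth or satisfy the scaled Lipschitz condition. Theorem 5.1 therefore does not settle the randomized complexity of those smaller classes or of linear programming.
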